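# Balanced Simulation Runs for Dependent Random Subsets: Weighted Subsets, Spanning Trees, and Matroid Bases

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mu$ be a distribution on the subsets of an $n$-element set whose covariance matrix has norm bounded by a constant under every reweighting of the elements. Weighted $k$-element subsets, spanning trees, and matroid bases all qualify. For every $m$ and $0<\varepsilon\le 1/4$ we construct $m$ dependent simulation runs, each with distribution exactly $\mu$, such that (a) for every function of the subset, the variance and the Chernoff exponent of the run average are worse than under independent sampling by at most a factor $1+\varepsilon$, and (b) the number of runs containing a given element has variance $O(\varepsilon^{-1}\log 2m)$, rather than of order $m$. The bounds do not involve $n$.

## 1 Introduction

Suppose that $\theta=E[g(X)]$ is to be estimated from $m$ simulation runs, where $X$ is a random subset of $\{1,\dots,n\}$. Ross [16] asked whether the subsets used in different runs should be independent. He showed that disjoint subsets do at least as well when $X$ is a uniform $k$-element subset and $g$ is monotone in the labels. If $n=mk$, his scheme uses each element exactly once, so it estimates additive functions without error. His argument, like the later correlation inequalities of [12], depends on an ordering and on a special distribution. In applications the elements usually have unequal weights, the feasible subsets are constrained, and $g$ need not be monotone.

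For independent inputs there is a general remedy. Latin hypercube sampling [13] asymptotically removes the additive part of $g$ from the variance [17], and it is never worse than $m-1$ independent runs [14]. The standard ways of imitating it for dependent inputs have limitations. Rank-based versions [15, 17] change the distribution of a run. The cube method [5] and the Gram–Schmidt walk [2, 11] can select balanced runs from a large pool, but their bounds grow with $n$ or with the size of the subsets. Those bounds give no improvement for a thousand spanning trees of a graph with a million vertices.

We show that exact distributions, near-perfect balance and near-independence can be had together, in every dimension. The only hypothesis is that the covariance matrix of $X$ stays bounded when the elements are reweighted. We know of no earlier result of this kind, even for uniform spanning trees.

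Each run is revealed gradually by Eldan's stochastic localization [7], in the form described in [6]. Such martingale embeddings were applied to sums of independent vectors in [9]. Here we correlate the Brownian motions that drive different runs, so that their effects on the element counts cancel while each run keeps its own law. The trade-off between balance and robustness is modelled on that of [11], which concerns scalar treatment assignments.

Section 2 proves the general theorem. Section 3 verifies its hypothesis for matroids and other models. Section 4 gives a finite procedure that generates the runs to any prescribed accuracy.

## 2 Balanced Runs for Random Subsets

Identify a subset with its indicator vector, and let $X\in\{0,1\}^n$ have distribution $\mu$. For $y\in\mathbb R^n$, define the reweighted distribution
$$\mu_y(x)\propto\mu(x)e^{y\cdot x},$$
and let $a(y)$ and $C(y)$ be its mean and covariance matrix. We write $\preceq$ for the positive semidefinite order, $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the operator norm. Our hypothesis, a form of the semi-log-concavity studied in [10], is that for some $\kappa\ge1$,
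$$C(y)\preceq\kappa I\quad\text{for all }y.\tag{1}$$
Throughout, $0<\varepsilon\le1/4$, $p=1+\varepsilon$ and $c=p^2\kappa^2/\varepsilon$. Note that $16c\le25\kappa^2/\varepsilon$.

**Theorem 1.** Suppose that (1) holds. For every $m\geq 1$ there are exchangeable random vectors $X_1,\dots,X_m$, each with distribution $\mu$, that have the following properties. Let $N=X_1+\dots+X_m$.

(a) For all real functions $g_1,\dots,g_m$,
$$\operatorname{Var}\Big(\sum_j g_j(X_j)\Big)\le p\sum_j\operatorname{Var}(g_j(X)).\tag{2}$$
If the functions are nonnegative, then also
$$E\prod_j g_j(X_j)\le\prod_j\big(E[g_j(X)^p]\big)^{1/p}.\tag{3}$$

(b) For every unit vector $\beta$ and every $0<\eta<1$,
$$\operatorname{Var}(\beta\cdot N)\le\frac{25\kappa^2}{\varepsilon}\log(2m),\tag{4}$$
$$P\Big(|\beta\cdot(N-EN)|>\frac{8\kappa}{\sqrt\varepsilon}\log\frac{4m}{\eta}\Big)\le\eta.\tag{5}$$

(c) Suppose that $\mu$ is not a point mass, and let $\lambda$ be the smallest positive eigenvalue of $C(0)$. Then, with an absolute constant $K$, every unit vector $\beta$ satisfies
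$$\operatorname{Var}(\beta\cdot N)\le\frac{K\kappa^2}{\varepsilon}\log\frac{\kappa^2}{\varepsilon\lambda},\tag{6}$$
however large $m$ is.

The runs do not depend on the function to be estimated. For the unbiased estimator $\hat\theta=m^{-1}\sum_jg(X_j)$, the theorem has the following consequence, in which SD denotes standard deviation.

**Corollary 1.** For the runs of Theorem 1 and every function $g$,
$$\operatorname{SD}(\hat\theta)\le\min_{\beta\in\mathbb R^n}\left\{\sqrt{\frac{1+\varepsilon}{m}}\;\operatorname{SD}\big(g(X)-\beta\cdot X\big)+\frac{5\kappa|\beta|}{m}\sqrt{\frac{\log 2m}{\varepsilon}}\right\}.$$
Moreover, $P(\hat\theta\ge x)\le e^{-mI(x)/(1+\varepsilon)}$, where $I(x)=\sup_{s\ge0}\{sx-\log E[e^{sg(X)}]\}$.

The first bound follows from (2), (4) and the triangle inequality. The second follows from (3) with $g_j=e^{sg/p}$ and Markov's inequality. Thus the additive part of $g$ is estimated at nearly the rate $1/m$, and only the remainder is subject to the rate $1/\sqrt m$.

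Three lemmas prepare the proof of the theorem. The first solves the problem for normal vectors.

**Lemma 1.** Let $A_1,\dots,A_m$ be $d\times n$ matrices of norm at most $\kappa$. Put $A=(A_1\ \cdots\ A_m)$ and $H=cI+AA^T$. There is a positive definite $mn\times mn$ matrix $\Gamma=\Gamma(A)$, all of whose $n\times n$ diagonal blocks equal $I$, such that
$$\Gamma\preceq pI,\qquad A\Gamma A^T\preceq c^2H^{-1}\preceq cI,\qquad\|\Gamma^{-1}\|\le2m^2.\tag{7}$$
The map $A\mapsto\Gamma(A)^{1/2}$ is Lipschitz, and permuting the $A_j$ permutes the blocks of $\Gamma$ accordingly.

**Proof of Lemma 1.** Let $Q=c^2H^{-1}$. Since $c^2/h+h\ge2c$ for $h>0$, we have $Q+AA^T\succeq cI$.

Let $\mathcal D$ be the compact convex set of symmetric block diagonal matrices $F=\operatorname{diag}(F_1,\dots,F_m)$ with $I\preceq F\preceq pI$. For $F\in\mathcal D$ define
$$R=Q+AFA^T,\qquad\Psi(F)_j=I+F_jA_j^TR^{-1}A_jF_j.$$
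Because $R\succeq cI$, the last term is positive semidefinite with norm at most $p^2\kappa^2/c=\varepsilon$. So $\Psi$ maps $\mathcal D$ into itself.

The derivative of $\Psi(F)_j$ in a symmetric block diagonal direction $D$ is
$$D_jA_j^TR^{-1}A_jF_j+F_jA_j^TR^{-1}A_jD_j-F_jA_j^TR^{-1}(ADA^T)R^{-1}A_jF_j.$$
If $\|D\|\le1$, then $-R\preceq ADA^T\preceq R$, so this derivative has norm at most
$$(2p+p^2)\kappa^2/c\le3\varepsilon\le3/4.$$
Hence $\Psi$ is a contraction. Let $F$ be its unique fixed point, and set
$$\Gamma=(F^{-1}+A^TQ^{-1}A)^{-1}=F-FA^TR^{-1}AF,$$
where the second equality is the Woodbury identity. The fixed point equation says exactly that the diagonal blocks of $\Gamma$ equal $I$. Also $\Gamma\preceq F\preceq pI$, and
$$A\Gamma A^T=(R-Q)-(R-Q)R^{-1}(R-Q)=Q-QR^{-1}Q\preceq Q.$$
Since $\kappa^2/c\le1/4$, we have $\|\Gamma^{-1}\|\le1+m\kappa^2(c+m\kappa^2)/c^2\le2m^2$.

The contraction is uniform and depends on $A$ in a Lipschitz way, so $F$ and $\Gamma$ are Lipschitz in $A$. So is $\Gamma^{1/2}$, because $\Gamma$ is uniformly positive definite. The symmetry follows from the uniqueness of $F$. QED

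The next lemma describes a single run. Its first two parts are standard facts about stochastic localization [6, 7].

The Jacobian of $a$ is $C$, so $a$ is $\kappa$-Lipschitz. For unit $\beta$, the derivative of $\beta^TC(y)\beta$ in a direction $v$ is the $\mu_y$-expectation of $(\beta\cdot(X-a))^2\,v\cdot(X-a)$. Hence $C$ is $\kappa\sqrt n$-Lipschitz in operator norm. Let $\mathbf 1$ be the vector of ones.

**Lemma 2.** Let $W$ be a standard Brownian motion in $\mathbb R^n$, and let $Y$ solve
$$dY=\big(a(Y)-\tfrac12\mathbf 1\big)dt+dW,\qquad Y(0)=0.\tag{8}$$

(i) $Y$ has the law of $t(X-\frac12\mathbf 1)+Z(t)$, where $X\sim\mu$ and $Z$ is an independent standard Brownian motion. In particular, $\frac12\mathbf 1+\lim_{t\to\infty} Y(t)/t$ has distribution $\mu$, and $\mu_{Y(t)}$ converges to the point mass there.

(ii) For every $g$, the mean of $g$ under $\mu_{Y(t)}$ is a bounded martingale, given by a stochastic integral against $W$. In particular, $da(Y)=C(Y)\,dW$.

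(iii) The matrix $V(t)=E[C(Y(t))]$ satisfies
$$V(t)=\int_t^\infty E[C(Y(u))^2]\,du\preceq3\kappa e^{-t/8}I.\tag{9}$$

**Proof of Lemma 2.** Start with $Y(t)=t(X-\frac12\mathbf 1)+Z(t)$. Since $|x-\frac12\mathbf 1|^2=n/4$ for every $x\in\{0,1\}^n$, Bayes' formula shows that the conditional law of $X$, given the path up to time $t$, is $\mu_{Y(t)}$. Therefore $Y(t)-\int_0^t(a(Y)-\frac12\mathbf 1)\,du$ is a continuous martingale with quadratic variation $tI$, and so is a Brownian motion. Equation (8) has a unique solution for each driving path, so the two laws agree. The convergence of $\mu_{Y(t)}$ holds because $Y(t)\cdot(x-X)\to-\infty$ for $x\ne X$. This proves (i).

The mean in (ii) is a conditional expectation of $g(X)$ and a smooth function of $Y(t)$. Itô's formula then gives (ii).

The equality in (9) is the Itô isometry applied to $X-a(Y(t))$. For $t\le8$ the inequality follows from (1). For $t>8$, let
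$$r=P(Z_1(t)>t/2)\le\tfrac12e^{-t/8},\qquad\hat X_i=\frac{1\{Y_i(t)>0\}-r}{1-2r}.$$
Given $X$, the errors $\hat X_i-X_i$ are independent, with mean zero and variance $r(1-r)/(1-2r)^2\le2e^{-t/8}$. Conditional expectation minimizes mean square error, so
$$\beta^TV(t)\beta\le E[(\beta\cdot(\hat X-X))^2]\le2e^{-t/8}|\beta|^2.\qquad\text{QED}$$

Now consider $m$ runs. Let $s_1,\dots,s_m\ge0$ be independent starting times, known at time zero, and let $B$ be an independent standard Brownian motion in $\mathbb R^{mn}$. Let $\Gamma_t$ be any progressively measurable matrix process with identity diagonal blocks and $0\preceq\Gamma_t\preceq pI$. Define $W=(W_1,\dots,W_m)$ and the $\mathbb R^n$-valued processes $Y_1,\dots,Y_m$, all starting at zero, by
$$dW=\Gamma_t^{1/2}dB,\qquad dY_j=1\{t\ge s_j\}\big[(a(Y_j)-\tfrac12\mathbf 1)\,dt+dW_j\big].\tag{10}$$
Put $X_j=\frac12\mathbf 1+\lim_{t\to\infty}Y_j(t)/t$.

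**Lemma 3.** Each process $Y_j(s_j+\cdot)$ has the law of the solution of (8) and is independent of the starting times. Each $X_j$ has distribution $\mu$, and (3) holds. If $G_j$ is a square integrable function of $(s_j,W_j)$ for each $j$, then
$$\operatorname{Var}\Big(\sum_jG_j\Big)\le p\sum_j\operatorname{Var}(G_j).\tag{11}$$
In particular, (2) holds.

For a constant correlation matrix, (3) is an instance of the Gaussian Hölder inequality of [4]. We need a matrix that depends on the past.

**Proof of Lemma 3.** The diagonal blocks of $\Gamma_t$ equal $I$. By Lévy's characterization, each $W_j$ is therefore a standard Brownian motion in the joint filtration. The statements about distributions now follow from Lemma 2.

By martingale representation, $G_j=E[G_j\mid s_j]+\int_0^\infty b_j\cdot dW_j$ for some adapted $b_j$. The first terms are independent of each other and uncorrelated with all the integrals. With $b=(b_1,\dots,b_m)$, the sum of the integrals has variance
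$$E\int_0^\infty b^T\Gamma_tb\,dt\le p\sum_jE\int_0^\infty|b_j|^2dt.$$
This proves (11). It implies (2) because $X_j$ is a function of $(s_j,W_j)$.

For (3) we may assume by continuity that every $g_j$ is positive. Let $M_j(t)$ be the mean of $g_j^p$ under $\mu_{Y_j(t)}$, and write $dM_j=M_j\,u_j\cdot dW_j$. By Itô's formula, the bounded process $U=\prod_jM_j^{1/p}$ has drift
$$\frac{U}{2p^2}\big(u^T\Gamma_tu-p|u|^2\big)\le0,\qquad u=(u_1,\dots,u_m).$$
Hence $E[U(\infty)]\le U(0)$, which is (3). QED

**Proof of Theorem 1.** Take the $s_j$ to be exponential with mean 16. In (10), use
$$A_j(t)=1\{t\ge s_j\}\,C(Y_j(t)),\qquad\Gamma_t=\Gamma(A(t)).$$
Given the starting times, the coefficients are bounded and uniformly Lipschitz in $(Y_1,\dots,Y_m)$, so the system has a unique strong solution. The runs are exchangeable by symmetry. Lemma 3 gives their distribution and part (a).

Fix a unit vector $\beta$. By Lemma 2(ii),
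$$\beta\cdot(N-EN)=\sum_j\int_0^\infty(A_j\beta)\cdot dW_j.$$
This martingale accumulates quadratic variation at the rate $\rho(t)=\beta^TA\Gamma_tA^T\beta$. With $H(t)=cI+\sum_jA_j(t)^2$, the bounds (7) give
$$\rho(t)\le c^2\beta^TH(t)^{-1}\beta\le c,\qquad\rho(t)\le p\sum_j|A_j(t)\beta|^2.\tag{12}$$
Direct integration shows that $E[e^{-(t-s_j)^+/8}]\le2e^{-t/16}$. So (9) and the last bound in (12) yield
$$E\int_t^\infty\rho(u)\,du\le pm\,E[\beta^TV((t-s_1)^+)\beta]\le8\kappa m\,e^{-t/16}.\tag{13}$$
Use $\rho\le c$ up to time $t_2=16\log m$, and (13) afterwards. This gives $\operatorname{Var}(\beta\cdot N)\le16c\log m+8\kappa$, which implies (4).

For (5), apply (13) at $t=16\log(m/\eta)$ together with Markov's inequality. Outside an event of probability at most $\eta/2$, the total quadratic variation is at most
$$w=16c\log(m/\eta)+16\kappa\le25\kappa^2\varepsilon^{-1}\log(4m/\eta).$$
For a continuous martingale starting at zero, the probability of leaving $[-x,x]$ while having quadratic variation at most $w$ is at most $2e^{-x^2/(2w)}$. At $x=8\kappa\varepsilon^{-1/2}\log(4m/\eta)$ this is at most $\eta/2$, which proves (5).

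For (c), we show that the cancellation is almost exact while many runs are still starting. Let $\Pi$ be the orthogonal projection onto the range of $C(0)$. Since $(I-\Pi)X$ is constant, we may assume that $\Pi\beta=\beta$.

Fix $t$, and put $\bar H=E[H]$ and $\Delta=H-\bar H$. For a fixed vector $v$, apply (11) to each coordinate of $\sum_jA_j^2v$ to obtain
$$E|\Delta v|^2\le p\sum_jE|A_j^2v|^2\le p\kappa^2\,v^T\bar Hv.$$
Now take expectations in the identity
$$H^{-1}=\bar H^{-1}-\bar H^{-1}\Delta\bar H^{-1}+\bar H^{-1}\Delta H^{-1}\Delta\bar H^{-1}.$$
As $H^{-1}\preceq I/c$, we get
$$E[H^{-1}]\preceq(1+p\kappa^2/c)\bar H^{-1}\preceq2\bar H^{-1}.\tag{14}$$

Conditioning on the starting times and using (9),
$$\bar H-cI=\frac m{16}\int_0^te^{-s/16}E[C(Y(t-s))^2]\,ds\succeq\frac m{16}e^{-t/16}\big(V(0)-V(t)\big).$$
Since $0\preceq V(t)\preceq V(0)=C(0)$, the matrix $V(t)$ vanishes on the kernel of $C(0)$. For $t\ge t_0=8\log(6\kappa/\lambda)$, it follows from (9) that $V(0)-V(t)\succeq(\lambda/2)\Pi$. Combining this with (12) and (14) gives
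$$E[\rho(t)]\le\frac{64c^2}{m\lambda}e^{t/16},\qquad t\ge t_0.$$

Let $t_1=16\log(m\lambda/c)$, which is less than $t_2$ because $\lambda\le\kappa<c$. The possibly empty interval $[t_0,t_1]$ contributes at most $1024c$ to $\int E[\rho]\,dt$. The rest of $[0,t_2]$ has length at most $t_0+t_2-t_1$, and there $\rho\le c$. Using (13) after $t_2$, we conclude that
$$\operatorname{Var}(\beta\cdot N)\le c\big(1024+8\log(6\kappa/\lambda)+16\log(c/\lambda)\big)+8\kappa.$$
This implies (6), because $\kappa^2/(\varepsilon\lambda)\ge4$. QED

**Remarks:**

(a) For fixed $\kappa$ and $\varepsilon$, the bound (4) is optimal up to its logarithm. Indeed, an integer-valued count whose mean has fractional part $f$ has variance at least $f(1-f)$. Part (c) attains constant order when $\lambda$ is bounded below. We have not determined whether the logarithm can always be removed.

(b) For a family of distributions closed under reweighting, (1) is necessary for a uniform bound of the form (4), as the case $m=1$ shows. A bound on $C(0)$ alone is not sufficient. Let the coordinates of $X$ be the $n=2^r-1$ nonzero linear forms, modulo 2, in $r$ independent fair bits, so that $C(0)=I/4$. Any two of the sign vectors $\sigma_j=2X_j-\mathbf 1$ have inner product $n$ or $-1$. So in every scheme the average variance of the counts is at least $\frac m4(1-\frac{m-1}n)$.

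(c) The factor $p$ in (2) cannot be replaced by 1. Let $X$ consist of $n>4m^2$ independent fair bits, and suppose that every count has variance at most $m/8$. Then $\sum_{i\ne j}E[\sigma_i\cdot\sigma_j]\le-mn/2$, so $\sum_{i\ne j}E[(\sigma_i\cdot\sigma_j)^2]\ge n^2/4$. Therefore
$$\sum_{e\ne f}\operatorname{Var}\Big(\sum_j\sigma_{je}\sigma_{jf}\Big)=\sum_{i,j}E[(\sigma_i\cdot\sigma_j)^2-n]>mn(n-1).$$
Some product of two signs is thus estimated less accurately than by independent runs.

(d) A run may need further random inputs, whose distribution may depend on its subset. If these are generated independently across runs, given the subsets, then (2), (3) and Corollary 1 remain valid for functions of the whole run. This follows by conditioning and Jensen's inequality.

## 3 Weighted Subsets, Spanning Trees, and Matroids

Give the elements of a matroid on $\{1,\dots,n\}$ positive weights. Let $\mu$ choose a basis with probability proportional to the product of its weights, and let $\pi_e$ be the probability that it contains $e$.

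**Theorem 2.** For every matroid and all positive weights, Theorem 1 and Corollary 1 hold with $\kappa=1$. In particular, with probability at least $1-\eta$,
$$\max_e|N_e-m\pi_e|\le8\varepsilon^{-1/2}\log(4mn/\eta).$$
If the weights are equal, then also $\operatorname{Var}(\beta\cdot N)\le5K\varepsilon^{-1}\log(n/\varepsilon)$ for every unit vector $\beta$ and every $m$.

**Proof of Theorem 2.** Anari, Oveis Gharan and Vinzant [1] proved that the basis generating polynomial of a matroid is log-concave on the positive orthant. After rescaling the variables, the same holds for $G(z)=\sum_x\mu(x)\prod_ez_e^{x_e}$. With $z_e=\exp(y_e)$, differentiation gives
$$C(y)=\operatorname{diag}(a(y))+\operatorname{diag}(z)\,\nabla^2\log G(z)\,\operatorname{diag}(z)\preceq I.$$
Thus (1) holds with $\kappa=1$. The bound on the maximum follows from (5) and a union bound.

For equal weights it suffices, by (6), to show that $\lambda\ge1/(4n^5)$ when $\mu$ is not a point mass. Let $\beta$ be a unit eigenvector for $\lambda$. Given a basis $S$, join $e\in S$ to $f\notin S$ whenever $S-e+f$ is a basis.

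Each component $D$ of this graph is spanned by $S\cap D$, because $D$ contains the fundamental circuit of each of its elements outside $S$. Every basis therefore has at most $|S\cap D|$ elements in $D$. Summing over components shows that equality holds. So the indicator of $D$ lies in the kernel of $C(0)$, and $\beta$ sums to zero on $D$.

Some coordinate of $\beta$ has absolute value at least $n^{-1/2}$, and its component contains a coordinate of the opposite sign. Hence, for every $S$, some edge $ef$ of the graph has $|\beta_e-\beta_f|\ge n^{-3/2}$.

Now choose one of the $n^2$ ordered pairs of coordinates at random. Obtain $X'$ from $X$ by interchanging these coordinates if the result is a basis, and put $X'=X$ otherwise. Then $X'$ is also a uniform basis, and
$$4\lambda\ge E[(\beta\cdot X-\beta\cdot X')^2]\ge n^{-5}.\qquad\text{QED}$$

**Example 1.** Suppose that $k$ of $n$ targets are attacked, and that the probability of a set of targets is proportional to the product of their weights. This is the uniform matroid, and equal weights give the model of [16]. Quotas for disjoint regions also define a matroid. Theorem 2 applies in each case, with no monotonicity assumption on the damage function.

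**Example 2.** In any connected graph there are $m$ dependent spanning trees, each exactly uniform, such that the number of trees containing any given edge has standard deviation at most $10\sqrt{\log2m}$. For every statistic of a tree, their average has at most $5/4$ times the variance given by $m$ independent trees. This is Theorem 2 with $\varepsilon=1/4$.

**Example 3.** Positive dependence is also allowed. Suppose that $\sigma=2X-\mathbf 1$ has probability proportional to $\exp(\frac12\sigma^TJ\sigma+h\cdot\sigma)$, where $0\preceq J\preceq\alpha I$ and $\alpha<1$. The Poincaré inequality of [8] gives $\operatorname{Var}(\beta\cdot\sigma)\le|\beta|^2/(1-\alpha)$ for every $h$. So Theorem 1 applies with $\kappa=1/(1-\alpha)$.

## 4 Generating the Runs

The exact construction runs in continuous time. The following finite version needs only the reweighted means and covariances. For weighted $k$-element subsets these come from elementary symmetric polynomials, and for spanning trees they come from the transfer current matrix [3].

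Given $0<\eta\le1/2$, let
$$T=8\log(mn/\eta),\qquad L=\lceil8m^3n^2\kappa^2T^2/\eta^2\rceil,\qquad h=T/L.$$
Start from $y_1=\dots=y_m=0$, and repeat the following steps $L$ times.

1. Compute $\Gamma(C(y_1),\dots,C(y_m))$.
2. Generate a centered normal vector $(\xi_1,\dots,\xi_m)$ with this covariance matrix.
3. Replace each $y_j$ by $y_j+h(a(y_j)-\frac12\mathbf 1)+\sqrt h\,\xi_j$.

The output of run $j$ is the set of positive coordinates of $y_j$. We treat the matrix computations as exact. The iteration in Lemma 1 that supplies $\Gamma$ converges geometrically, with ratio at most $3/4$.

**Theorem 3.** Under (1), the joint distribution of the output is within total variation distance $\eta$ of that of $m$ runs that each have distribution $\mu$ and satisfy (2), (3) and (4).

**Proof of Theorem 3.** Let $t_h$ be the largest multiple of $h$ not exceeding $t$. Consider (10) with all $s_j=0$, with
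$$\Gamma_t=\Gamma\big(C(Y_1(t_h)),\dots,C(Y_m(t_h))\big)\quad\text{for }t<T,$$
and with $\Gamma_t=I$ afterwards. By Lemma 3, the resulting $X_j$ have distribution $\mu$ and satisfy (2) and (3).

Since $h\le1$ and the drift has length at most $\sqrt n/2$,
$$E|Y_j(t)-Y_j(t_h)|^2\le4nh.\tag{15}$$
Split the stochastic integral for $\beta\cdot(N-EN)$ at time $8\log m\le T$. In the first part, replace $C(Y_j(t))$ by $C(Y_j(t_h))$. By (15) and the Lipschitz bound on $C$, the change has second moment at most $4pmT\kappa^2n^2h\le1$. The modified integral has variance at most $8c\log m$, by (7). The second part is uncorrelated with the first, and by (9) it has variance at most $3p\kappa$. The total variance is thus at most $16c\log m+2+3p\kappa$, which implies (4).

The finite procedure follows the same equations on $[0,T]$, except that its drift is also evaluated at $t_h$. By Girsanov's theorem, (7) and (15), the relative entropy of the first path law with respect to the second is at most
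$$\tfrac12\cdot2m^2\sum_j\int_0^TE|a(Y_j(t))-a(Y_j(t_h))|^2dt\le4m^3\kappa^2nhT\le\eta^2/2.$$
By Pinsker's inequality, their total variation distance is at most $\eta/2$.

Finally, by Lemma 2(i), the signs of the vectors $Y_j(T)$ fail to identify all the $X_j$ with probability at most $\frac12mne^{-T/8}=\eta/2$. QED

**Remarks:**

(a) The number of steps is polynomial in $m$, $n$, $\kappa$ and $1/\eta$, but it is large, and we have not optimized it. The method is intended for models in which evaluating $g$ is the dominant cost.

(b) Under (1), the runs can also be balanced at every intermediate sample size. Let $D_1,\dots,D_m$ be $d\times n$ matrices of norm at most 1, and use $D_jA_j$ in place of $A_j$. The proof of parts (a) and (b) of Theorem 1 applies unchanged to $\sum_jD_jX_j$, although exchangeability is lost.

Put $q=1+\lceil\log_2m\rceil$. Let $D_jx$ have one block for each dyadic interval of $\{1,\dots,2^{q-1}\}$, equal to $x/\sqrt q$ if the interval contains $j$ and to zero otherwise. Every initial segment is a disjoint union of at most $q$ dyadic intervals. Hence, for every $\ell\le m$ and every unit vector $\beta$,
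$$\operatorname{Var}\big(\beta\cdot(X_1+\dots+X_\ell)\big)\le25\kappa^2\varepsilon^{-1}q^2\log(2m).$$
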